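# BEATING THE FACTOR 2 FOR THE CONTINUOUS $p$-CENTER PROBLEM ON PLANAR GRAPHS AND IN BOUNDED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous $p$-center problem asks for $p$ balls of smallest common radius that cover every point of every edge of a graph. A greedy heuristic has ratio 2, and on general graphs this is optimal unless P = NP. We show that the factor 2 can be beaten on several geometric classes without opening extra centers.

For every fixed $\varepsilon>0$ we give a $(5/3+\varepsilon)$-approximation for planar graphs with arbitrary positive rational edge lengths, running in time polynomial in the input length and $p$. The same ratio holds for covering a polygon with holes by $p$ geodesic disks. It also holds for graphs given with a plane drawing of bounded overlap (a $K$-regular drawing), where edges may cross. For that class, with $K$ a sufficiently large constant, every ratio below $5/3$ is NP-hard, so $5/3$ is the exact threshold. On planar graphs every ratio below $3/2$ is NP-hard. Finally, we obtain a ratio below 2 whenever the continuum of points of the graph has bounded doubling dimension.

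**Key words.** location theory, network center problems, approximation algorithms, planar graphs, doubling dimension

**AMS subject classifications.** 90B80, 68W25, 68Q17, 05C85

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with at least one edge and with positive rational edge lengths. Following Tamir [21], we write $A(G)$ for the set of all points on the edges and $d$ for the shortest-path distance on $A(G)$. The closed ball of radius $r$ about $x$ is $B(x,r)$. A finite set $X\subseteq A(G)$ *$r$-covers* a set $Z$ if $d(x,X)\le r$ for all $x\in Z$. It is an *$r$-cover* if it $r$-covers $A(G)$.

**The continuous $p$-center problem.** Find an $r$-cover with at most $p$ points for which $r$ is as small as possible.

We denote the optimal radius by $r_p$. This is the $p$-Minimax model of [21] with demand and supply sets both equal to $A(G)$. Since a solution lists up to $p$ points, "polynomial" will mean polynomial in the input length and $p$.

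The problem is polynomial on trees and NP-hard in general [18]. The farthest-point heuristic of Dyer and Frieze [6] and Gonzalez [12] has ratio 2. Tamir [21, Remark 2.9] observed that ratios below $4/3$ are NP-hard and conjectured the same for all ratios below 2. On general graphs the conjecture is true. This is essentially contained in work of Jin, Kirkpatrick, Vassilevska Williams, and Wein [17], and we include a short proof in §5.

The networks that motivate location theory, however, are planar or nearly so. When the demand set is finite, such structure does not improve the ratio: 2 remains optimal on planar graphs [20] and in the rectilinear plane [8]. The known approximation schemes either open $(1+\varepsilon)p$ centers [7], [10] or take time exponential in $p$ [9]. Recent work on the continuous model fixes the radius and studies the number of centers [14], [15]. For covering a polygon by $p$ geodesic disks, Vigan [23] obtained ratio 2. We know of no earlier polynomial algorithm with a ratio below 2 for the continuous model on any of the classes treated here.

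Besides planar graphs we consider two such classes.

**Regular drawings.** A *drawing* of $G$ is a map $\pi:A(G)\to\mathbb R^2$ that sends nodes to rational points and maps each edge linearly onto a segment no longer than the edge. Segments may cross. The drawing is *$K$-regular* if, for every $s>0$, the preimage of every axis-parallel square of side $s$ can be covered by $K$ balls of radius $s$ in $A(G)$. This is the notion of a regular map of David and Semmes [5]. It allows, for example, a street grid with overpasses.

**Bounded doubling dimension.** $A(G)$ has *doubling dimension at most $D$* if each of its balls can be covered by $2^D$ balls of half the radius. A $K$-regular drawing gives dimension at most $4+\log_2K$.

The results are collected below. The parameters $\varepsilon$, $K$, and $D$ are fixed, $c_D$ is positive, and $K_0$ and $D_0$ are absolute constants.

| Class | Ratio in polynomial time | NP-hard below |
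|---|---|---|
| Planar graphs | $5/3+\varepsilon$ (Theorem 3.4) | $3/2$ |
| Graphs given with a $K$-regular drawing | $5/3+\varepsilon$ (Theorem 3.4) | $5/3$, if $K\ge K_0$ |
| Doubling dimension at most $D$ | $2-c_D$ (Theorem 4.4) | $5/3$, if $D\ge D_0$ |
| All graphs | 2 (known) | 2 |

Like the shifting methods of Baker [1] and Hochbaum and Maass [16], our algorithms cut the graph into tractable pieces. Shifting pays for its cuts with extra centers, and we can afford none. We avoid this cost by an exchange property of continuous covers. Two $r$-covers can be cut along a strip and rejoined crosswise into two $(5r/3)$-covers whose total size is no larger. The proof uses a bipartite graph between a current and an optimal solution, a device familiar from the analysis of local search [19], together with König's theorem.

## 2. Exchanging centers between two covers

Sets of centers may contain repeated points, which are counted with multiplicity.

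**Schedules.** A *schedule* with $m$ steps is a finite collection of *facilities*. Each facility is *open* during an interval of the stages $0,\dots,m$ and has a position in $A(G)$ at each of those stages. Its first position is its *anchor*. Let $Y_j$ be the set of positions at stage $j$. The step from $j$ to $j+1$ *$\rho$-protects* a point $x$ if a single facility is open and within distance $\rho$ of $x$ at both stages.

**LEMMA 2.1.** *Let $S,T\subseteq A(G)$ be finite, let $0<\tau\le\sigma$, and put*
$$\lambda=2\sigma-\tau,\qquad \rho=\max\{\sigma+\tau,\ 2\sigma-\tau/2\}.$$
*There is a four-step schedule with $Y_0=S$ and $Y_4=T$ that has the following properties.*

(a) *Each facility is open at all stages, or only at stages $0,1$, or only at stages $3,4$. Any two of its positions are within distance $\lambda$.*

(b) *The set $C=Y_2$ consists of points of $S$ and $T$ and is computable in polynomial time.*

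(c) *If both $S$ and $T$ $\sigma$-cover $B(x,\tau)$, then $d(x,C)\le\sigma+\tau$ and every step $\rho$-protects $x$.*

*Proof.* Form a bipartite graph on disjoint copies of $S$ and $T$ by joining $a\in S$ to $b\in T$ when $d(a,b)\le\lambda$. Take a maximum matching and a minimum vertex cover $C$. By König's theorem, $C$ contains exactly one end of each matching edge and no unmatched point.

For each matching edge $(a,b)$ create one facility, and let $z$ be the midpoint of a shortest path from $a$ to $b$. The five positions of this facility are
$$(a,z,b,b,b)\quad\text{if } b\in C,\qquad (a,a,a,z,b)\quad\text{if } a\in C.$$
An unmatched point of $S$ becomes a stationary facility open at stages $0,1$. An unmatched point of $T$ becomes one open at stages $3,4$. This gives (a) and (b).

For (c), it suffices by symmetry to treat the first two steps. Some point of $S$ is within $\sigma$ of $x$. Its facility remains open during the first step and moves at most $\lambda/2$. Since $\sigma+\lambda/2\le\rho$, the first step protects $x$.

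For the second step choose $b\in T$ with $d(b,x)\le\sigma$. If $b\in C$, its facility moves from $z$ to $b$, and both points are within $\sigma+\lambda/2$ of $x$.

Suppose that $b\notin C$. A shortest path from $b$ to $x$ contains a point $y$ with $d(b,y)\le\sigma-\tau$ and $d(y,x)\le\tau$. Choose $a\in S$ with $d(a,y)\le\sigma$. Then $d(a,b)\le\lambda$, so $a\in C$. The facility of $a$ stays at $a$ during the second step, and $d(a,x)\le\sigma+\tau$.

In both cases we have also found a point of $C$ within $\sigma+\tau$ of $x$. □

The point $y$ is where the continuous model is used. With a finite demand set, nothing would force $S$ to cover it. We call $C$ the *meet* of $S$ and $T$ with parameters $(\sigma,\tau)$.

We will run a schedule to different stages in different parts of the graph. Given $\varphi:A(G)\to\{0,\dots,m\}$, define the *hybrid* $Y[\varphi]$ as follows. A facility with anchor $a$ contributes its position at stage $\varphi(a)$ if it is open at that stage. Otherwise it contributes nothing.

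**LEMMA 2.2.** *Suppose that every facility stays within distance $\Lambda$ of its anchor.*

(a) *If $\varphi=j$ throughout $B(x,\rho+\Lambda)$, then $Y[\varphi]$ contains all points of $Y_j$ in $B(x,\rho)$.*

(b) *If $\varphi$ takes values in $\{j,j+1\}$ on that ball, and the step from $j$ to $j+1$ $\rho$-protects $x$, then some facility anchored in the ball contributes a point within $\rho$ of $x$.*

*Proof.* A facility with a position in $B(x,\rho)$ has its anchor in $B(x,\rho+\Lambda)$. Both claims follow. □

**Reduction to a fixed radius.** Fix $\delta\le1/10$ with $1/\delta$ an integer, and fix a rational $r_0$ with $0<r_0\le3$. Suppose that a polynomial procedure either returns a $\rho$-cover with at most $p$ points or fails, and that it never fails when $r_p\le r_0$. We claim that this yields the ratio $(1+\delta)\rho/r_0$.

Let $\ell$ be the largest distance from a fixed node to a point of $A(G)$. A ball of radius $r$ covers at most length $2r$ of a shortest path, so $\ell/(2p)\le r_p\le\ell$. For each multiple $r$ of $\delta\ell/(2p)$ in this range, scale $G$ so that $r$ becomes $r_0$ and run the procedure. One of these values lies in $[r_p,(1+\delta)r_p]$, so the smallest successful value proves the claim.

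Every edge has length at most $2\ell$, and hence at most $12p$ after scaling. We may therefore subdivide and assume that **all edges have length at most $\delta/4$**. All sets computed below consist of nodes of the subdivided graph.

**Completions.** A *requirement* is a positive function $\beta$ on $A(G)$ that equals a constant $\beta'$ on some union of nodes and closed edges, and a constant $\beta''\ge\beta'$ elsewhere. A set $Y$ *satisfies* $\beta$ if $d(x,Y)\le\beta(x)$ for all $x$.

Let $F$ be a set of distinct nodes. A *completion of $F$ for $\beta$* is a node set $X\supseteq F$ that satisfies $\beta+\delta$ and has $|X|\le|Y|$ for every finite $Y\subseteq A(G)$ that contains $F$ and satisfies $\beta$.

**LEMMA 2.3.** *Let $W$ be the set of nodes $v$ with $d(v,F)>\beta(v)$. Suppose that $W$ is partitioned into sets $W_j$ at mutual distances greater than $2\beta''+\delta$. Let $n_j$ be the least size of a node set within distance $\beta(v)+\delta/4$ of every $v\in W_j$. If the node sets $X_j$ satisfy*
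$$|X_j|\le n_j\quad\text{and}\quad d(v,X_j)\le\beta(v)+3\delta/4\ \text{ for all } v\in W_j, \tag{2.1}$$
*then $X=F\cup\bigcup_jX_j$ is a completion of $F$ for $\beta$.*

*Proof.* Every point $x$ is within $\delta/4$ of a node $v$ with $\beta(v)\le\beta(x)$. Hence $X$ satisfies $\beta+\delta$.

Let $Y\supseteq F$ satisfy $\beta$, and move each point of $Y\setminus F$ to a nearest node. The resulting set is within $\beta(v)+\delta/4$ of every $v\in W$. None of its points serves two different sets $W_j$. Thus $\sum_jn_j\le|Y|-|F|$. □

## 3. Planar graphs and regular drawings

Define the *height* $h(x)$ of a point as follows. If $G$ is planar, it is the distance from a fixed root node. If $G$ is given with a $K$-regular drawing, it is the first coordinate of $\pi(x)$. In both cases $h$ is 1-Lipschitz.

Let $g_0(x)$ be the distance from $h(x)$ to the nearest even multiple of 200, and $g_1(x)$ the distance to the nearest odd multiple. These functions are 1-Lipschitz, and $g_0+g_1=200$. Put
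$$Z_i=\{x\mid g_i(x)\le100\},\qquad i=0,1,$$
and subdivide further so that each $Z_i$ is a union of nodes and closed edges.

**LEMMA 3.1.** *Let $i\in\{0,1\}$, let $\beta\le5+\delta$ be a requirement, and let $F$ be a node set with $d(x,F)\le\beta(x)$ whenever $g_i(x)\le7$. For fixed $\delta$ and $K$, a completion of $F$ for $\beta$ can be found in polynomial time.*

*Proof.* Every node of the set $W$ in Lemma 2.3 has $g_i>7$. Thus $W$ splits into sets $W_j$ at mutual distances greater than 14, each with heights in an interval $[\alpha,\alpha+400]$. It remains to achieve (2.1) for one such set.

*Planar graphs.* Delete the nodes of height greater than $\alpha+406$. The nodes of height less than $\alpha-6$, if there are any, induce a connected subgraph. Contract it to a node $s$ and give all edges at $s$ length 7.

The resulting graph $G'$ is planar. Its diameter is at most 840, because every node has a descending path of length at most 419 to $s$, or to the root if nothing was contracted. The paths of length at most 6 starting in $W_j$ are the same in $G$ and $G'$.

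We use the embedding theorem of Fox-Epstein, Klein, and Schild [10], in the form proved by Chang et al. [4, Theorem 1.3]. Given an edge-weighted planar graph $G'$ of diameter $\Delta$ and $0<\eta<1$, it constructs in polynomial time an embedding of the nodes of $G'$ into a weighted graph $H$ of treewidth $O(\eta^{-4})$ such that
$$d_{G'}(u,v)\le d_H(u,v)\le d_{G'}(u,v)+\eta\Delta .$$
Take $\eta=\delta/2000$, and call the nodes of $G'$ other than $s$ *admissible*. A smallest set of admissible nodes within $H$-distance $\beta(v)+3\delta/4$ of every $v\in W_j$ then satisfies (2.1).

To find such a set, fix a shortest-path tree of $H$ toward each admissible node. Label every node $u$ of $H$ by an admissible node $c(u)$, subject to two conditions:

- If $c(u)\ne u$, then the successor of $u$ toward $c(u)$ has the same label.
- If $v\in W_j$, then $d_H(v,c(v))\le\beta(v)+3\delta/4$.

Minimize the number of nodes with $c(u)=u$. By the first condition every label in use is such a node, so these nodes form a feasible set. Conversely, any feasible set gives a labeling by nearest centers, with ties broken in a fixed order. Each condition involves one node or one edge of $H$. Dynamic programming over a tree decomposition [3] therefore finds an optimal labeling in polynomial time.

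*Regular drawings.* Take a maximal set $N$ of nodes at mutual distances greater than $\delta/2$. Moving centers to $N$ costs at most $\delta/2$. Hence a smallest subset of $N$ meeting the distance bound in (2.1) has at most $n_j$ points.

By regularity, at most $K(4/\delta)^2$ points of $N$ are drawn in any unit square. The relevant points lie in a vertical strip of width 412. Cut it into horizontal slices of thickness 6. Each slice holds a bounded number of points of $N$, and a node of $W_j$ can be served only from its own slice or the two adjacent ones. We solve the problem by dynamic programming along the strip, recording the points chosen in two consecutive slices. □

Say that a node set $S$ has *type $i$* if it is a $(5+\delta)$-cover and 3-covers $Z_i$. Write
$$F_i(S)=\{a\in S\mid g_i(a)\le15\}.$$
The algorithm alternates between the two types.

**ALGORITHM 3.2.**

*Step* 0. Let $S$ be the set of all nodes, and let $i=0$.

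*Step* 1. Compute a completion $X$ of $F_{1-i}(S)$ for the constant requirement $5+\delta$. If $|X|\le p$, return $X$.

*Step* 2. Compute a completion $S'$ of $F_i(S)$ for the requirement that is $3-\delta$ on $Z_{1-i}$ and 5 elsewhere.

*Step* 3. If $|S'|\ge|S|$, fail. Otherwise replace $(S,i)$ by $(S',1-i)$ and go to Step 1.

Suppose that $S$ has type $i$, as it does initially. Then $F_{1-i}(S)$ $(5+\delta)$-covers the points with $g_{1-i}\le7$, and $F_i(S)$ 3-covers the points with $g_i\le7$. So Lemma 3.1 applies in both steps. The set $X$ is a $(5+2\delta)$-cover, and $S'$ has type $1-i$. In particular, the errors do not accumulate from one iteration to the next.

**LEMMA 3.3.** *Let $S$ have type $i$, let $X$ and $S'$ be as in Steps 1 and 2, and let $O$ be any $(3-\delta)$-cover. Then*
$$|X|+|S'|\le|S|+|O|. \tag{3.1}$$

*Proof.* Apply Lemma 2.1 to $S$ and $O$ with $\sigma=3$ and $\tau=2$, so that $\lambda=4$ and $\rho=5$. Put
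$$\varphi(x)=\min\{4,\lfloor g_i(x)/20\rfloor\},$$
and consider the hybrids $Y[\varphi]$ and $Y[4-\varphi]$. On any ball of radius 10, the values of $\varphi$ differ by at most one.

If $g_i(x)<90$, then $B(x,2)\subseteq Z_i$, so every step 5-protects $x$. By Lemma 2.2(b), both hybrids have a point within 5 of $x$.

If $g_i(x)\ge90$, then $\varphi=4$ throughout $B(x,10)$. By Lemma 2.2(a), $Y[\varphi]$ contains the points of $O$ within 6 of $x$, and $Y[4-\varphi]$ contains the points of $S$ within 6 of $x$.

Since $g_i\ge100$ on $Z_{1-i}$, it follows that $Y[\varphi]$ satisfies the requirement of Step 2 and that $Y[4-\varphi]$ satisfies the requirement of Step 1. Each point of $S$ is the anchor of its own facility, so $F_i(S)\subseteq Y[\varphi]$ and $F_{1-i}(S)\subseteq Y[4-\varphi]$. The definition of a completion now gives
$$|S'|\le|Y[\varphi]|,\qquad |X|\le|Y[4-\varphi]|.$$

A facility that is always open contributes two points to the two hybrids, and is counted twice in $|S|+|O|$. Any other facility is counted once in $|S|+|O|$. It cannot be open at both stage $j$ and stage $4-j$, so it contributes at most one point. This proves (3.1). □

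**THEOREM 3.4.** *For fixed $\varepsilon>0$ and $K$, the continuous $p$-center problem has a polynomial $(5/3+\varepsilon)$-approximation algorithm on planar graphs and on graphs given with a $K$-regular drawing.*

*Proof.* Algorithm 3.2 is polynomial because $|S|$ decreases in every iteration. Suppose that there is a $(3-\delta)$-cover $O$ with $|O|\le p$. Whenever $|X|>p$, inequality (3.1) gives $|S'|<|S|$. Hence the algorithm does not fail. The reduction in §2 yields the ratio $(1+\delta)(5+2\delta)/(3-\delta)$, which tends to $5/3$ as $\delta\to0$. □

The next result improves the ratio 2 of [23].

**COROLLARY 3.5.** *For fixed $\varepsilon>0$, there is a polynomial $(5/3+\varepsilon)$-approximation algorithm for covering a polygon with rational vertices, possibly with holes, by $p$ geodesic disks of smallest common radius.*

*Proof.* Triangulate the polygon $P$, and let $\ell$ be the length of the longest side used. The optimal radius satisfies $r_p(P)\ge\ell/(2p)$. Divide each triangle into $q^2$ congruent triangles similar to it. All sides now have length at most $\eta=\ell/q$. Let $N$ be the set of their corners.

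Draw every segment in $P$ that joins two points of $N$, and place nodes at the crossings. This gives a planar graph $G$ of size polynomial in $q$ and the size of $P$. Geodesics bend only at vertices of $P$, so distances in $G$ and in $P$ agree on $N$.

Every point of $P$ is within $\eta$ of $N$. Every point of $A(G)$ is within $2\eta$ of $N$ in $G$: follow its segment to the boundary of a small triangle and then go to a corner. Hence $r_p(G)\le r_p(P)+3\eta$, and every $r$-cover of $A(G)$ is an $(r+\eta)$-cover of $P$.

Take $q$ to be a sufficiently large constant times $p/\varepsilon$, round the edge lengths up to rationals with sufficiently small relative error, and apply Theorem 3.4 with $\varepsilon/2$. □

## 4. Bounded doubling dimension

In higher dimensions we can solve only pieces of bounded diameter. The cuts of successive iterations must then cross, so the alternation of §3 is unavailable. We instead use several systems of cuts at once and combine their solutions by repeated meets.

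Let $A(G)$ have doubling dimension at most $D$, where $D$ is a positive integer. Define the constants
$$k=3\cdot8^D,\qquad \gamma=5^{-k},\qquad \rho=2-\gamma,\qquad \delta=\gamma/20,$$
$$w=4k+4,\qquad L=(2k+8)w,\qquad M=3kL .$$
Choose a maximal set $N$ of nodes at mutual distances greater than $M$. For $1\le i\le k$ let $t_i=2M+3iL$, and redefine
$$g_i(x)=\min_{c\in N}|d(x,c)-t_i| .$$
Each $g_i$ is 1-Lipschitz and piecewise linear, with polynomially many pieces. Subdivide so that each set $\{x\mid g_i(x)\ge5w\}$ is a union of nodes and closed edges. Put
$$\Sigma_i=\{x\mid g_i(x)\le L\}.$$
This is a simple form of the padded decompositions known for doubling spaces [13].

**LEMMA 4.1.** (a) *Every point lies in at most $k/3$ of the sets $\Sigma_i$.*

(b) *Let $\beta\le2$ be a requirement, and let $F$ be a node set with $d(x,F)\le\beta(x)$ whenever $g_i(x)\le3$. A completion of $F$ for $\beta$ can be found in polynomial time.*

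*Proof.* If $x\in\Sigma_i$, then $|d(x,c)-t_i|\le L$ for some $c\in N\cap B(x,4M)$. Each $c$ can play this role for only one index $i$. The ball $B(x,4M)$ is covered by $8^D$ balls of radius $M/2$, each containing at most one point of $N$. This proves (a).

For (b), group the nodes $v$ of the set $W$ in Lemma 2.3 according to the nonempty set $\{c\in N\mid d(v,c)<t_i\}$. Each group has diameter at most $6M$. Since $g_i>3$ on $W$, different groups are more than 6 apart.

As in Lemma 3.1, we may restrict the centers to a maximal set of nodes at mutual distances greater than $\delta/2$. The number of these within distance 3 of a group is bounded in terms of $D$. We achieve (2.1) by enumeration. □

For $j\ge0$ put
$$\sigma_j=1+\gamma(5^j-1)/2,\qquad \tau_j=2\gamma5^j .$$
For $0\le j<k$ these numbers satisfy
$$\tau_j\le\sigma_j,\qquad \sigma_j+\tau_j=\sigma_{j+1}\le\rho,\qquad 2\sigma_j-\tau_j/2=\rho .$$
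A meet with parameters $(\sigma_j,\tau_j)$ will be called a meet *at level $j$*. By Lemma 2.1, the meet of two $\sigma_j$-covers at level $j$ is a $\sigma_{j+1}$-cover. Every step of the associated schedule $\rho$-protects every point, and any two positions of a facility are within distance 2.

**ALGORITHM 4.2.** Let $n$ be the number of nodes, and let $S$ be the set of all nodes. Perform the following round $\lceil\log_2n\rceil+2$ times, and fail if no set has been returned.

*Step* 1. For $1\le i\le k$, let $F_i$ be the set of nodes of $S$ with $g_i\le5$. Compute a completion $X_i$ of $F_i$ for the constant requirement $\rho+\delta$. If some $|X_i|\le p$, return $X_i$.

*Step* 2. For each $i$, compute a completion $P_i$ of $F_i$ for the requirement that is $1-\delta$ where $g_i\ge5w$ and $\rho$ elsewhere. Let $J_i$ be the set of all nodes with $g_i\le5w+1$, and let $T_i$ be the disjoint union of $P_i$ and $J_i$.

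*Step* 3. Let $C_1=T_1$. For $j=2,\dots,k$, let $C_j$ be the meet of $C_{j-1}$ and $T_j$ at level $j-2$. Replace $S$ by $S'=C_k$.

Each $T_i$ is a 1-cover, so $C_j$ is a $\sigma_{j-1}$-cover. Thus $S$ is a $\sigma_{k-1}$-cover in every round. In particular, $F_i$ $\rho$-covers the points with $g_i\le3$, and Lemma 4.1(b) applies.

To measure progress, fix a $(1-\delta)$-cover $O$. Apply Lemma 2.1 to $S$ and $O$ at level $k-1$, and let $U$ be the set of unmatched points of $S$. These are the points whose facilities close. Define $U'$ in the same way from $S'$, and use it as the set $U$ of the next round.

**LEMMA 4.3.** *In every completed round, and for every $i$,*
$$|X_i|\le|O|+|U\cap\Sigma_i|-|U'\setminus\Sigma_i| . \tag{4.1}$$

*Proof.* We first bound $|P_i|$. In the schedule from $S$ to $O$, take the hybrid given by $\varphi=\min\{4,\lfloor g_i/w\rfloor\}$. It contains $F_i$. By Lemma 2.2 it is a $\rho$-cover, and it $(1-\delta)$-covers the points with $g_i\ge5w$.

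Exactly $|O|$ facilities are open at stage 4. Every other facility is anchored at a point $u\in U$ and contributes only if $g_i(u)<2w$. Hence
$$|P_i|\le|O|+|U\cap\Sigma_i| . \tag{4.2}$$

Next we show that enough points can be removed from $P_i$. The first half of a schedule from Lemma 2.1 leads from one of the two sets to their meet. The second half, reversed, does the same for the other set. In neither case does a new facility open.

By concatenating at most $k$ such halves, we obtain a schedule that leads from $T_i$ through the meets of Step 3 to $S'$, and then to the meet of $S'$ and $O$. Add idle steps at the start so that it has exactly $2k$ steps. Every step $\rho$-protects every point. Every facility is anchored at its point of $T_i$ and stays within $2k$ of it.

Form the hybrid of this schedule for
$$\psi=\min\{2k,\ \max\{0,\lfloor g_i/w\rfloor-7\}\},$$
and discard the facilities that start in $J_i$. Call the result $Y$. It contains every point of $P_i$ with $g_i<8w$. Hence it contains $F_i$ and $(\rho+\delta)$-covers the points with $g_i\le7w$.

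Now let $g_i(x)>7w$. We have $\rho+2k\le w/2$, and the values of $\psi$ on $B(x,w/2)$ differ by at most one. This ball contains no point of $J_i$. Lemma 2.2(b) therefore gives $d(x,Y)\le\rho$. Thus $Y$ satisfies the requirement of Step 1, and $|X_i|\le|Y|$.

Each $u\in U'\setminus\Sigma_i$ corresponds to a different facility, which is closed at stage $2k$. Its anchor has $g_i>L-2k\ge(2k+7)w$. So this facility starts in $P_i$, is evaluated at stage $2k$, and contributes nothing. It follows that $|Y|\le|P_i|-|U'\setminus\Sigma_i|$. Together with (4.2), this proves (4.1). □

**THEOREM 4.4.** *For every fixed positive integer $D$, the continuous $p$-center problem has a polynomial $(2-c_D)$-approximation algorithm on graphs for which $A(G)$ has doubling dimension at most $D$. One may take $c_D=\frac12\,5^{-3\cdot8^D}$.*

*Proof.* Suppose that there is a $(1-\delta)$-cover $O$ with $|O|\le p$. Averaging (4.1) and using Lemma 4.1(a), we get
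$$\frac1k\sum_{i=1}^k|X_i|\le p+\frac13|U|-\frac23|U'| .$$
Thus a round that returns nothing has $2|U'|<|U|$. Initially $|U|\le n$, so this cannot happen in all $\lceil\log_2n\rceil+2$ rounds. The algorithm therefore returns a $(\rho+2\delta)$-cover with at most $p$ points. By §2, the resulting ratio is
$$\frac{(1+\delta)(\rho+2\delta)}{1-\delta}\le2-\gamma+8\delta\le2-\frac\gamma2 .\qquad\square$$

## 5. Lower bounds

The first two reductions use pendant edges to confine the centers. Similar gadgets appear in [21] and [23]. The gaps 2 versus 3 and 3 versus 5 were obtained in [17] for general graphs, using a hub joined to all the sets of a set cover instance. Such a hub need not preserve planarity or bounded dimension, so our constructions do without it.

**LEMMA 5.1.** *Take a connected bipartite graph with nonempty sides $Q$ and $T$, all of whose edges have length $\ell$. Form $G$ by attaching a pendant edge of length 1 to every node of $T$. If $r_p<2\ell+1$, then some set of at most $p$ nodes of $Q$ dominates $T$.*

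*Proof.* Move each center on the closed pendant edge at a node $t\in T$ to a neighbor of $t$ in $Q$. Move every other center to the end in $Q$ of its edge.

Let $c$ be a center at distance less than $2\ell+1$ from the tip attached to $t$. Either $c$ lies on that pendant edge, or $d(c,t)<2\ell$. In the latter case a shortest path from $t$ to $c$ contains no other node of $T$. In both cases $c$ is moved to a neighbor of $t$. □

**PROPOSITION 5.2.** *Unless P = NP, no polynomial algorithm has a ratio below $3/2$ on planar graphs.*

*Proof.* Vertex cover is NP-hard on connected planar graphs [11]. Given such a graph, use its vertex-edge incidence graph in Lemma 5.1, with $Q$ the vertices and $\ell=1$. The resulting graph $G$ is planar.

A center at a vertex $u$ 2-covers every subdivided edge at $u$, including its pendant edge. So a vertex cover of size $p$ gives $r_p\le2$. If there is none, Lemma 5.1 gives $r_p\ge3$. □

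**THEOREM 5.3.** *There is a constant $K_0$ such that it is NP-hard to distinguish $r_p\le3$ from $r_p\ge5$ on graphs given with a $K_0$-regular drawing. Consequently, unless P = NP, the infimum of the polynomially achievable ratios for $K$-regular drawings is exactly $5/3$ for every fixed $K\ge K_0$.*

*Proof.* We first construct hard vertex cover instances that have the shape of a full grid. Start with a planar graph of maximum degree 3, for which vertex cover is NP-hard [11]. Embed it in a square grid of polynomial size, with its edges as internally disjoint grid paths [22]. On each path of even length, subdivide one edge.

Replacing an edge by a path of $2j+1$ edges raises the vertex cover number by exactly $j$. Now retain all grid points, and replace each unused grid edge $uv$ by a path $u,z,v$ whose new middle vertex has a pendant neighbor. Each such replacement raises the vertex cover number by exactly one. Thus it is NP-hard to decide whether the resulting graph $\Gamma$ has a vertex cover of size at most a given $q$.

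Build a bipartite graph as follows:

- For each vertex $v$ of $\Gamma$, put two nodes $a_v^1,a_v^2$ in $Q$, and put a node $o_v$ adjacent to both in $T$.
- For each edge $uv$ and each pair $i,j\in\{1,2\}$, put a node $z_{uv}^{ij}$ in $T$, adjacent to $a_u^i$ and $a_v^j$.

Let $G$ be the graph of Lemma 5.1 with $\ell=2$, and let $p=|V(\Gamma)|+q$.

Suppose that $\Gamma$ has a vertex cover of size at most $q$. Open $a_v^1$ and $a_v^2$ for each $v$ in the cover, and open $o_v$ for every other $v$. In either case the centers of $v$ 3-cover the three edges at $o_v$ and all points within distance 1 of $a_v^1$ or $a_v^2$. If $u$ is in the cover, then $a_u^i$ 3-covers its edge to $z_{uv}^{ij}$, the pendant edge there, and the nearer half of the edge from $z_{uv}^{ij}$ to $a_v^j$. Hence $r_p\le3$.

Conversely, let $r_p<5$. By Lemma 5.1, at most $p$ nodes of $Q$ dominate $T$. They include at least one of $a_v^1,a_v^2$ for every $v$, so they include both for at most $q$ vertices. These vertices form a vertex cover: if $a_u^i$ and $a_v^j$ were both missing for an edge $uv$, then $z_{uv}^{ij}$ would not be dominated.

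It remains to draw $G$. Give each vertex of $\Gamma$ a *home*: a grid point is its own home, and the vertices added on a grid edge take one of its ends. The nodes built for $v$ take the home of $v$, and those built for $uv$ take the home of $u$. Each home then has a bounded number of nodes, and adjacent nodes have equal or adjacent homes. Because every grid edge is represented in $\Gamma$, nodes with equal or adjacent homes are at bounded distance in $G$.

Place the nodes of each home at distinct offsets from a fixed finite set of rational vectors of length at most $1/4$. Join adjacent nodes by segments and scale the plane by $1/2$. Every segment has length between a positive absolute constant and 1. For an absolute constant $c\ge1$,
$$d(x,y)\le c\,(\|\pi(x)-\pi(y)\|+1)\quad\text{for all }x,y\in A(G).$$
A square of side $s\le2c$ meets $O(1)$ segments, each in a piece of length $O(s)$ in $G$. A square of side $s>2c$ is covered by $O(1)$ squares of side $s/(4c)$, whose preimages have diameter at most $s$. In both cases $O(1)$ balls of radius $s$ suffice, so the drawing is $K_0$-regular for an absolute constant $K_0$.

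The last assertion now follows from Theorem 3.4. □

The same instances show that ratios below $5/3$ are NP-hard in doubling dimension $D\ge D_0=4+\log_2K_0$.

We close with Tamir's conjecture. Jin et al. [17] reduce gap set cover to the node version of the problem on unit-length graphs. They exclude every ratio below 2, even with a constant additive error, and state their conclusions under exponential time hypotheses. On such graphs the node and continuous optima differ by at most $1/2$, so the next proposition is essentially theirs. We give a shorter construction.

**PROPOSITION 5.4.** *Unless P = NP, no polynomial algorithm has a constant ratio below 2 on general graphs, even with unit edge lengths.*

*Proof.* Fix $k$, and take a set cover instance in which every element lies in some set. Create a *base node* for each multiset of $k$ sets, and join two base nodes if they differ by the replacement of one member.

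For each element $e$ and each multiset $\mu$ of fewer than $k$ sets, all containing $e$, create a node $(e,\mu)$. Join it to $(e,\mu+I)$ for every set $I\ni e$. When $\mu+I$ has $k$ members, $(e,\mu+I)$ means the base node $\mu+I$. All edges have length 1.

Given a cover by $p$ sets, open for each chosen set $I$ the base node consisting of $k$ copies of $I$. This node is within $k$ of every base node. If $e\in I$, it is also within $k$ of $(e,\mu)$: add $k-|\mu|$ copies of $I$, then replace the members of $\mu$. Hence $r_p\le k+1/2$.

For the converse, fix $e$. Put $f(e,\mu)=|\mu|$. At every other node let $f$ be $2k$ minus the number of members of its multiset that contain $e$. Then $f$ changes by at most 1 along an edge and vanishes at $(e,\emptyset)$. So a node at distance less than $2k$ from $(e,\emptyset)$ either has the form $(e,\mu)$ or has a member containing $e$.

Associate with each node the members of its multiset and, for a node $(e,\mu)$, one further set containing $e$. This is at most $k$ sets per node. Given $p$ centers of radius less than $2k$, take both ends of an edge containing each center. Their associated sets form a set cover of size at most $2kp$.

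For a given ratio $2-\varepsilon$, choose $k$ with $(2-\varepsilon)(k+1/2)<2k$. Trying all values of $p$ would then approximate set cover within the constant $2k$, which implies P = NP [2]. □

## 6. Summary

For finite demand sets, the factor 2 is optimal even on planar graphs and in the rectilinear plane. When every point of the graph must be covered, it remains optimal in general, but it can be beaten on planar graphs, in polygons, and in every fixed doubling dimension. All of our algorithms rest on Lemma 2.1, which lets two covers be interchanged locally without increasing their total size.

For $K$-regular drawings with a sufficiently large fixed $K$, the threshold is exactly $5/3$ unless P = NP. Two questions are left open. On planar graphs we have only located the threshold in the interval $[3/2,\,5/3]$; the graphs of Theorem 5.3 are in general not planar. In doubling dimension $D$ our improvement $c_D$ is doubly exponentially small, and we do not know whether the true threshold stays bounded away from 2 as $D$ grows.
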